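# When Different Mistakes Make a Better Team: Complementarity at Every Shortlist Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decisions pass through two imperfect agents: a curator produces a shortlist, and a decider chooses from it. When is such a team more accurate than each of its members? Shahkar, Song, Donahue and Ray Chaudhury proposed that it suffices for the agents to rank disjoint, equally large sets of wrong answers above the correct one. Under Mallows noise, they proved this for one mistake per agent and shortlists of size two. We prove it for any number of mistakes and every nontrivial shortlist size. We then allow shared mistakes: two Mallows agents of accuracy $p$ are complementary whenever their independent answers agree with probability at most $\phi p(1-p)$, where $\phi$ is the decider's temperature. For shortlists of size two, we determine exactly how many shared mistakes are safe at all temperatures. Under Plackett–Luce noise, where the earlier theorem was stated without restrictions, we show that it is false. We recover it under a sharp harmonic-mean condition on three of the weights.

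**Contents.** 1 Introduction · 2 Related Work · 3 Model · 4 Conditions for Complementarity · 5 Conclusion · References · A Properties of Random Choice Models · B–D Omitted Proofs

## 1 Introduction

The output of an AI system is often an input to someone else's decision. A diagnostic tool suggests a few conditions to a physician, or one language model prunes the candidate answers before another commits to one. The second agent can repair errors of the first. It can also overrule a correct suggestion, and it cannot recover an answer that has been discarded.

The usual benchmark for such a team is *complementarity* [Bansal et al., 2021]: the team should be strictly more accurate than either member alone. Shahkar et al. [2026] study the idea that complementarity comes from agents making different mistakes. Their theorem on heterogeneous teams (Theorem 2, stated formally as Theorem 5) raises three questions:

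1. Under Mallows noise, it covers one mistake per agent and a shortlist of two. Do different mistakes still help with more mistakes and longer lists?
2. Real agents often have some mistakes in common. How much overlap can a team tolerate?
3. Does the answer depend on the noise model?

A small example answers the third question.

**Example 1.** *There are three outcomes, and $x_1$ is correct. The curator's reference ranking is $(x_2,x_1,x_3)$ and the decider's is $(x_3,x_1,x_2)$, so their mistakes are disjoint. Both follow the Plackett–Luce model with weights $4,3,3$ on the three positions.*

- *Either agent alone is correct with probability $3/10$.*
- *The curator's top two outcomes are $\{x_1,x_2\}$ with probability $13/35$ and $\{x_1,x_3\}$ with probability $9/35$.*
- *The decider picks $x_1$ from these lists with probabilities $1/2$ and $3/7$. The team's accuracy is therefore $29/98<3/10$.*

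*By continuity, the loss persists if the last weight is lowered slightly to remove the tie. This contradicts the Plackett–Luce part of Theorem 5 of Shahkar et al. [2026].*

**Our contributions:** Section 2 reviews related work and Section 3 sets up the model. In Section 4.1 we prove the Mallows statement with both restrictions removed (Theorem 1).

In Section 4.2 we drop disjointness. We bound the accuracy of any team of two Mallows agents using only their individual accuracies, their agreement probability and the decider's temperature (Theorem 2). This gives an asymptotically sharp threshold for how far down both agents may rank the correct answer (Corollary 1). For shortlists of two, we characterize the amount of overlap that is always safe (Theorem 3).

In Section 4.3 we give the corrected Plackett–Luce theorem, together with a converse (Theorem 4). Complete proofs are in the appendices.

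## 2 Related Work

*Human-algorithm collaboration.* Donahue et al. [2024] introduced the shortlist model used here. They proved complementarity for shortlists of two when both Mallows agents have the same temperature and the correct reference ranking. Song et al. [2025] allowed the reference rankings to differ, and showed that disagreement about worthless outcomes helps the team. Our Lemma 1 is a consequence of their swap argument.

The closest work is Shahkar et al. [2026]. Besides the theorem discussed above, they show that an agent composed with itself is complementary if it ranks the correct outcome first. For Mallows shortlists of two and more than three outcomes, second place also suffices. Our results cover positions arbitrarily far down the ranking. They also compare heterogeneous teams with homogeneous ones, a benchmark we do not revisit. Complementary errors have also been used to select language-model ensembles [Zhang et al., 2026], where answers are aggregated rather than shortlisted.

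*Ranking and permutation models.* We use the models of Mallows [1957] and of Luce [1959] and Plackett [1975]. Désir et al. [2021] give an efficient method for computing Mallows choice probabilities. We need a representation suited to inequalities, and use a one-dimensional integral (Lemma 2). The moments behind it are instances of Ramanujan's $q$-beta integral [Askey, 1980]. Related connections between Mallows permutations and product measures appear in the study of exclusion processes [Adams et al., 2023; Bufetov and Chen, 2024].

## 3 Model

*Stochastic agents.* There is a set $O$ of $m$ outcomes. Outcome $x_1$ is correct and the others are *wrong*. Each agent has a reference ranking of $O$ and draws a noisy ranking from one of two models.

**Definition 3.1** (Mallows model). *At temperature $\phi\in(0,1)$, a ranking with $j$ inversions relative to the reference has probability proportional to $\phi^j$. Equivalently, outcomes are drawn one at a time, and the $j$-th remaining outcome in the reference order is drawn with probability proportional to $\phi^{j-1}$. We write $Z_n=1+\phi+\dots+\phi^{n-1}$.*

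**Definition 3.2** (Plackett–Luce model). *The outcome in position $j$ of the reference has weight $\lambda_j=e^{v_j/\beta}$, where $v_1\ge\dots\ge v_m$ and $\beta>0$. Outcomes are drawn without replacement, with probabilities proportional to their weights.*

*Collaboration model.* A curator $a$ and a decider $b$ draw their rankings independently. The curator passes on the set $C$ of its first $k$ outcomes. The decider returns the member of $C$ that comes first in its own ranking. We write $\mathbb P_b[x_1\mid C]$ for the probability that this is $x_1$, and $\mathrm{Acc}_k$ for the probability that the team returns $x_1$. A size $k$ is *proper* if $2\le k\le m-1$.

*Complementarity.* The individual accuracies are $p_a=\mathrm{Acc}_1$ and $p_b=\mathrm{Acc}_m$. The team is *complementary at $k$* if $\mathrm{Acc}_k>\max(p_a,p_b)$.

*Mistakes and agreement.* Let $S$ and $T$ be the sets of outcomes above $x_1$ in the reference rankings of $a$ and $b$, respectively. We call these the agents' *mistakes*. If the agents have the same noise parameters and $|S|=|T|$, they have a common accuracy $p$. The *agreement probability* $\alpha$ is the probability that the two agents, each acting alone, return the same outcome.

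## 4 Conditions for Complementarity

### 4.1 Disjoint Mistakes

**Theorem 1.** *Let two Mallows agents have the same temperature, with $S\cap T=\emptyset$ and $|S|=|T|\ge1$. Then the team is **complementary** at every proper $k$.*

Shahkar et al. [2026] proved the case $|S|=|T|=1$, $k=2$. The case $S=T=\emptyset$ follows from their homogeneous theorem and the swap argument.

*Proof sketch.* By swapping wrong outcomes, we reduce to the reference rankings $(S,x_1,T,D)$ and $(T,x_1,S,D)$. We then show that the common tail $D$ can be removed.

Next we represent the decider's choice of $x_1$ as a race between independent clocks. The probability that the whole shortlist survives until time $t$ becomes an elementary symmetric polynomial. Chebyshev's sum inequality then bounds $\mathrm{Acc}_k$ below by a ratio of two integrals against a positive measure. Only the measure depends on $k$, so it suffices to compare two functions of one variable. For disjoint mistakes, this comparison reduces to a geometric sum. See Appendix B. □

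**Example 2.** *Take $\phi=1/2$ and reference rankings $(x_2,x_3,x_1,x_4,x_5)$ and $(x_4,x_5,x_1,x_2,x_3)$. Each agent makes two mistakes and has accuracy $4/31\approx0.13$. With $k=3$, the team's accuracy is about $0.29$.*

### 4.2 Shared Mistakes

The same comparison applies to arbitrary reference rankings. It is easiest to state in terms of the odds of an error.

**Theorem 2.** *Consider two Mallows agents with arbitrary reference rankings and temperatures, and let $\phi$ be the decider's temperature. For every proper $k$,*
$$\frac{1-\mathrm{Acc}_k}{\mathrm{Acc}_k}<\max\left\{\frac{1-p_a}{p_a},\ \frac{1-p_b}{p_b},\ \frac{\alpha}{\phi\,p_ap_b}\right\}.$$
*In particular, if $p_a=p_b=p$ and $\alpha\le\phi\,p(1-p)$, the team is **complementary** at every proper $k$.*

This criterion can hold even when all mistakes are shared. For noisy agents, it identifies the correct threshold.

**Corollary 1.** *Let both agents have temperature $\phi$ and place $x_1$ in position $r$. Consider a sequence of parameters with $\phi\to1$, $\phi^m\to0$ and $\phi^r\to\theta>0$.*

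1. *If $\theta>1/2$, then eventually every such team is complementary at every proper $k$.*
2. *If $\theta<1/2$, there is a fixed $k$ at which a team of identical agents is eventually less accurate than one agent.*

Thus complementarity survives down to position about $\ln2/\ln(1/\phi)$. At that position, the correct outcome is half as likely to be chosen as the agent's favorite.

Much less overlap is allowed if the guarantee must hold at every temperature.

**Theorem 3.** *Fix $c=|S\cap T|$, $s=|S\setminus T|=|T\setminus S|\ge1$, and the number $\ell$ of wrong outcomes outside $S\cup T$. All Mallows teams with these counts are **complementary** at $k=2$, for every common temperature, if and only if $c\le\min(1,\ell)$.*

In particular, Theorem 1 cannot be extended to two shared mistakes. The results of this subsection are proved in Appendix C.

### 4.3 Plackett–Luce Agents

Example 1 shows that disjoint mistakes are insufficient under Plackett–Luce noise. The argument of Shahkar et al. [2026] fails at their equation (7). That equation identifies the decider's individual accuracy with the accuracy of the decider composed with itself, and these generally differ. The following theorem supplies the missing hypothesis.

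**Theorem 4.** *Let two Plackett–Luce agents share the weights $\lambda_1\ge\dots\ge\lambda_m$, with $S\cap T=\emptyset$ and $|S|=|T|=s\ge1$. The team is **complementary** at every proper $k$ if*
$$\frac1{\lambda_1}+\frac1{\lambda_{s+2}}>\frac2{\lambda_{s+1}}.\tag{1}$$
*Conversely, for any values $A\ge1\ge B>0$ with $1/A+1/B<2$, there are such a team with $(\lambda_1,\lambda_{s+1},\lambda_{s+2})=(A,1,B)$ and a proper $k$ for which $\mathrm{Acc}_k<p$.*

*Proof sketch.* After the same swapping reduction, each mistake of the curator can be paired with a mistake of the decider that has the two weights reversed. We condition on the curator's noise for everything except this pair and $x_1$. We then show that composition lowers the odds of returning a member of the pair rather than $x_1$. The converse uses many mistakes of equal weight. See Appendix D. □

Condition (1) always holds when $v_{s+1}-v_{s+2}\ge\beta\ln2$, and the converse shows that no smaller constant suffices. Different mistakes therefore help, however confidently they are made, provided the correct outcome has at least twice the weight of the outcome just below it.

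## 5 Conclusion

**Contributions:** Under Mallows noise with a common temperature, disjoint and equally numerous mistakes guarantee complementarity at every proper shortlist size. For equally accurate agents, low agreement gives the same guarantee without disjointness. Under Plackett–Luce noise, the reference rankings alone do not settle the question, and the size of the gap below the correct outcome matters.

**Future directions:** We have not determined whether Theorem 3 remains true for $k\ge3$ when exactly one mistake is shared. We also leave open a Plackett–Luce analogue of Theorem 2. A natural conjecture is that $p_a=p_b>\alpha$ suffices for complementarity in that model.

## A Properties of Random Choice Models

### A.1 Both Models

**Lemma 1.** *Let $K=S\cap T$, $S'=S\setminus T$ and $T'=T\setminus S$, and let $D$ contain the remaining wrong outcomes. Without increasing $\mathrm{Acc}_k$ or changing $p_a,p_b$, the reference rankings can be brought into the* canonical form
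$$(K,S',x_1,T',D)\quad\text{and}\quad(K,T',x_1,S',D),$$
*where both agents order each block in the same way.*

*Proof.* We use the swap argument of Song et al. [2025]. In either model, if a ranking orders two outcomes as the reference does, transposing them cannot increase its probability.

Suppose the curator's reference has a wrong outcome $i$ before a wrong outcome $j$, and the decider's has $j$ before $i$. Let $R\ni x_1$ be a set of size $k-1$ avoiding $i,j$. Transposing $i$ and $j$ gives
$$\Pr[C=R\cup\{i\}]\ge\Pr[C=R\cup\{j\}],\qquad \mathbb P_b[x_1\mid R\cup\{i\}]\ge\mathbb P_b[x_1\mid R\cup\{j\}].$$
For the second inequality, only rankings with $x_1$ between $i$ and $j$ matter.

Exchanging $i,j$ in the curator's reference exchanges the first two probabilities. It does not affect lists containing both or neither. By the rearrangement inequality, it cannot increase $\mathrm{Acc}_k$. By relabeling, the same holds for exchanging them in the decider's reference.

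Make such an exchange whenever the references disagree about a pair that lies on one side of $x_1$ in one of them, performing it in that reference. This preserves $S$ and $T$ and reduces the Kendall distance between the references. When no exchange remains, they are in canonical form. □

### A.2 Mallows Model

For a wrong outcome $i$, let $u_i$ be the probability that the curator alone returns $i$, divided by $p_a$. Thus $u_i$ is the curator's temperature raised to the position of $i$ minus the position of $x_1$. Splitting inversions into those within $C$, those within $O\setminus C$, and those between the two sets gives
$$\Pr[C]\ \propto\prod_{i\in C\setminus\{x_1\}}u_i.\tag{2}$$
It also shows that, given $C$, the curator's order within $C$ is again Mallows.

Let the decider have temperature $\phi=e^{-h}$, with $x_1$ in position $r$ and outcome $i$ in position $r+d_i$. Define
$$z_i=\phi^{d_i+\operatorname{sgn}(d_i)/2},\qquad \kappa=\frac{\sinh(h/2)}{h/2},\qquad \omega(t)=\frac{\kappa}{(1+t\phi^{1/2})(1+t\phi^{-1/2})}.$$
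The numbers $z_i$, together with $\phi^{\pm1/2}$, form the geometric progression $\phi^{l-r+1/2}$, $0\le l\le m$. We call these $m+1$ numbers *slots*, and assign the two slots $\phi^{\pm1/2}$ to $x_1$.

Put $g(y)=y/(1+y)$ and let $v$ be uniform on $[-1/2,1/2]$. Direct integration gives
$$\mathbb E\phi^{\pm v}=\kappa,\qquad \omega(t)=\mathbb E[\phi^vg'(t\phi^v)],\qquad F(t):=\int_0^t\omega=\mathbb E\,g(t\phi^v).\tag{3}$$
In particular, $\omega$ is a probability density on $(0,\infty)$.

**Lemma 2.** *For every set $A$ of wrong outcomes,*
$$\mathbb P_b[x_1\mid A\cup\{x_1\}]=\int_0^\infty\omega(t)\prod_{i\in A}\frac1{1+tz_i}\,dt.$$

*Proof.* Let $B$ be a set of $j$ wrong outcomes. Consider a ranking consisting of $B$, then $x_1$, then the rest. The number of inversions between these three blocks is
$$\sum_{i\in B}(r+d_i)-\frac{j(j+1)}2+r-1-|\{i\in B:d_i<0\}|.$$
Summing over the orders within a block of size $n$ contributes a factor $Z_1\cdots Z_n$. Hence exactly $B$ precedes $x_1$ with probability $c_j\prod_{i\in B}z_i$, where
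$$\frac{c_{j+1}}{c_j}=\phi^{r-j-3/2}\frac{Z_{j+1}}{Z_{m-1-j}}\qquad(0\le j\le m-2).$$

Now form a second random set. Draw $t$ from $\omega$, and include each wrong $i$ independently with probability $g(tz_i)$. This set equals $B$ with probability $\kappa c'_j\prod_{i\in B}z_i$, where
$$c'_j=\int_0^\infty t^jR(t)\,dt,\qquad R(t)=\prod_{l=0}^m(1+t\phi^{l-r+1/2})^{-1}.$$
Multiply the identity $R(\phi t)(1+t\phi^{m-r+3/2})=R(t)(1+t\phi^{1/2-r})$ by $t^j$ and integrate. For $j\le m-2$ the integrals converge, and we obtain
$$(\phi^{-j-1}-1)c'_j=\phi^{1/2-r}(1-\phi^{m-1-j})c'_{j+1}.$$
Thus $c'_{j+1}/c'_j=c_{j+1}/c_j$. The two distributions are proportional and therefore equal. The formula in the lemma is the probability that the random set avoids $A$. □

### A.3 Plackett–Luce Model

Here $u_i$ and $w_i$ denote the curator's and decider's weights for outcome $i$. We refer to $x_1$ by the index $1$ and normalize $u_1=w_1=1$. Let $f_i$ be the probability that the team returns $i$.

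The set $C$ consists of the first $k$ to ring among independent exponential clocks with rates $u_i$. The decider chooses from $C$ proportionally to $w$. Write $M_u(\tau)=(e^{u\tau}-1)/u$, which is increasing and convex in $u$.

**Lemma 3.** *Let $k$ be proper and $i\ne1$. Conditionally on all clocks other than those of $1$ and $i$, the quantity*
$$\Pr[i\in C,\,1\notin C]/u_i-\Pr[1\in C,\,i\notin C]$$
*has the sign of $u_i-1$. Consequently, if $u_i=w_i\le1$, then $f_i\le w_if_1$.*

*Proof.* Let $\tau'\le\tau''$ be the $(k-1)$-th and $k$-th of the conditioned clocks, with $\tau''=\infty$ if there is no $k$-th. Note that $0<\tau'<\infty$. For $l\in\{1,i\}$,
$$\Pr[C\cap\{1,i\}=\{l\}]=u_l\left(e^{-(1+u_i)\tau'}M_{u_l}(\tau')+\int_{\tau'}^{\tau''}e^{-(1+u_i)\tau}d\tau\right).$$
This proves the first claim.

In both of these events, the rest of $C$ is the same set. Call its decider weight $W$. If $u_i=w_i\le1$, then $u_i/(w_i+W)\le1/(1+W)$, so these two events together contribute at most zero to $f_i-w_if_1$. Lists containing both outcomes contribute zero. □

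## B Omitted Proofs of Section 4.1

We use the notation of Appendix A.2. Sums over $i$ range over the wrong outcomes. The following proposition is the main step, and it allows the two temperatures to differ.

**Proposition 1.** *Let $N+1\ge\max(1/p_a,1/p_b)$, and put*
$$Q=\sum_iu_iz_i,\qquad \eta=\max\left\{0,\ h\coth\frac h2-1-\frac{N+1}m\right\}.$$
*If $\kappa Q+\eta<N$, then $\mathrm{Acc}_k>1/(N+1)$ for every proper $k$.*

*Proof.* Let $e_j$ be the $j$-th elementary symmetric polynomial. Put $y_i(t)=u_i/(1+tz_i)$ and $E(t)=e_{k-1}(y(t))$. By (2) and Lemma 2,
$$\mathrm{Acc}_k=\frac{\int_0^\infty\omega(t)E(t)\,dt}{E(0)+e_k(u)}.\tag{4}$$

*Step 1: bounding the denominator.* Let $E_i$ be $E$ with the variable $y_i$ omitted. Define
$$\gamma_i=\frac{z_i}{1+tz_i},\qquad H=\sum_i\gamma_i,\qquad G=\frac1H\sum_i\gamma_iE_i,\qquad \Lambda(t)=\sum_iu_i\,g(tz_i).$$
Then $y_i'=-\gamma_iy_i$ and $\Lambda'=\sum_i\gamma_iy_i$. The difference $E_i-E_j$ is a nonnegative multiple of $y_j-y_i$, so $(E_i)$ and $(y_i)$ are oppositely ordered. Chebyshev's sum inequality with weights $\gamma_i$ gives
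$$-\frac d{dt}e_k(y(t))=\sum_i\gamma_iy_iE_i\le G\Lambda'.$$
Integrating, $e_k(u)\le\int_0^\infty G\Lambda'\,dt$.

*Step 2: eliminating $k$.* For a set $A$ of wrong outcomes, let $P_A(t)=\prod_{i\in A}(1+tz_i)$. Let $P$ be this product over all wrong outcomes. Expanding the definition of $G$,
$$G=\sum_{|A|=k-1}\frac{\prod_{i\in A}u_i}{P_A+P_A'\big/\sum_{i\notin A}\gamma_i}.$$
Since $k$ is proper, both $A$ and its complement among the wrong outcomes are nonempty. The polynomial $P_A$ has positive coefficients, and each $\gamma_i$ decreases. Hence $G'<0$ and $G(\infty)=0$.

Let $\mu$ be the measure with density $-G'$ on $(0,\infty)$ and an atom of mass $E(0)-G(0)\ge0$ at zero. Its total mass is $E(0)$, and $G(t)=\mu((t,\infty))$. Step 1 now gives
$$E(0)+e_k(u)\le\int(1+\Lambda)\,d\mu.$$
Also $E'=-H(E-G)$ and $P'=HP$, so $(PE)'=P'G$. Integrating this identity gives
$$P(t)E(t)=\int P(\min(t,\tau))\,d\mu(\tau).$$
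Substituting into (4),
$$\mathrm{Acc}_k\ge\frac{\int\nu\,d\mu}{\int(1+\Lambda)\,d\mu},\qquad\text{where}\quad \nu(\tau)=F(\tau)+\int_\tau^\infty\omega(t)\frac{P(\tau)}{P(t)}\,dt.$$
Neither $\nu$ nor $\Lambda$ depends on $k$. At zero, $\nu(0)=p_b\ge1/(N+1)$ and $\Lambda(0)=0$. As $\mu((0,\infty))>0$, it remains to prove
$$(N+1)\nu(\tau)-1>\Lambda(\tau)\qquad(\tau>0).\tag{5}$$

*Step 3: bounding $\nu$.* Give each slot $z$ an independent random variable $\xi_z$ with $\Pr[\xi_z>t]=1/(1+t)$. Set
$$I(\tau)=\mathbb E\min_z(\tau+1/z)\xi_z.$$
Define $J(\tau)$ in the same way, using only the two slots of $x_1$. Since
$$\Pr[(\tau+1/z)\xi_z>t]=\frac{1+\tau z}{1+(\tau+t)z},$$
integrating tail probabilities gives $\nu=F+\omega I$ and $1-F=\omega J$.

The minimum is superadditive, and $\mathbb E\min_z\xi_z=\int_0^\infty(1+t)^{-m-1}dt=1/m$. Therefore
$$I(\tau)\ge I(0)+\frac\tau m=\frac{p_b}\kappa+\frac\tau m.$$
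The function $J$ is concave, being an expected minimum of affine functions. Evaluating $1-F=\omega J$ and its derivative at zero gives $J(0)=1/\kappa$ and $J'(0)=h\coth(h/2)-1$. Bounding $J$ by its tangent at zero, we obtain
$$(N+1)\nu-1=NF+\omega\big((N+1)I-J\big)\ge NF(\tau)-\eta\tau\omega(\tau).$$

*Step 4: comparison with $\Lambda$.* Put $Y=\tau\phi^v$, and recall that $\eta<N$. By (3), the last expression equals
$$N\,\mathbb E\Big[g(Y)-\frac\eta NYg'(Y)\Big]\ \ge\ N\,\mathbb E\,g\Big(\frac{N-\eta}NY\Big)\ \ge\ Ng\Big(\frac{(N-\eta)\tau}{N\kappa}\Big).$$
The first inequality is the concavity of $g$. The second is Jensen's inequality, since $g(y\phi^v)=y/(y+\phi^{-v})$ is convex in $\phi^{-v}$.

On the other hand, $\sum_iu_i=1/p_a-1\le N$. Concavity and $g(0)=0$ give $\Lambda(\tau)\le Ng(\tau Q/N)$. Since $Q<(N-\eta)/\kappa$, inequality (5) follows. □

The next lemma handles a common tail.

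**Lemma 4.** *Suppose both agents have temperature $\phi$, and both references begin with the same set $O_0$ of $m_0$ outcomes, with $x_1$ in the same position $r\le m_0$. Let $\mathrm{Acc}^0_j$ and $p^0$ be the team and individual accuracies for the instance on $O_0$. Then*
$$\mathrm{Acc}_k-p\ge\sum_{j=1}^{\min(k,m_0)}\Pr[|C\cap O_0|=j]\,\frac{Z_j}{Z_k}\,(\mathrm{Acc}^0_j-p^0).$$

*Proof.* Fix $C\ni x_1$ and let $C_0=C\cap O_0$ have size $j$. We first show that
$$\mathbb P_b[x_1\mid C]\big/\mathbb P_b[x_1\mid C_0]\ge Z_j/Z_k.\tag{6}$$
By Lemma 2, this ratio is the mean of the nonincreasing function $\prod_{i\in C\setminus C_0}(1+tz_i)^{-1}$. The mean is taken under the density proportional to $\prod_z(1+tz)^{-1}$, where $z$ ranges over the $j+1$ slots of $C_0$.

Replace the slots of $C\setminus C_0$ by the $k-j$ largest slots outside $O_0$. This can only lower the function. Next replace the slots of $C_0$ by the $j+1$ smallest slots of $O_0$. This multiplies the density by a nondecreasing function, so again it can only lower the mean.

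The slots are now $k+1$ consecutive terms of the progression, and $C_0$ has the first $j+1$. Rescale $t$ so that the first is $\phi^{-1/2}$. By Lemma 2 for an agent ranking $x_1$ first among $k$ or $j$ outcomes, the ratio is now $(1/Z_k)/(1/Z_j)$. This proves (6).

By Lemma 2, $\mathbb P_b[x_1\mid C_0]$ is the same in the full and restricted instances. By (2), given $|C_0|=j$, the set $C_0$ has the shortlist distribution of the restricted instance. Hence
$$\mathrm{Acc}_k\ge\sum_j\Pr[|C_0|=j]\frac{Z_j}{Z_k}\mathrm{Acc}^0_j.$$
The coefficients sum to the probability that the curator's first outcome lies in $O_0$. This probability is $Z_{m_0}/Z_m=p/p^0$, which proves the lemma. □

*Proof of Theorem 1.* Let $s=|S|$ and assume the canonical form of Lemma 1. First suppose $D=\emptyset$, so that $m=2s+1$. Set $N+1=1/p=\sum_{j=-s}^s\phi^j$. Using $\cosh y\ge1+y^2/2$ and $y\coth y\le1+y^2/3$,
$$\frac{N+1}m\ge1+\frac{h^2}3>1+\frac{h^2}6\ge h\coth\frac h2-1.$$
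Thus $\eta=0$.

The $j$-th member of $S$ has $u_iz_i=\phi^{2j-s-1/2}$, and the $j$-th member of $T$ has $u_iz_i=\phi^{2j-s-3/2}$. Together, these exponents run once through $\frac12-s,\frac32-s,\dots,s-\frac12$. Therefore
$$\kappa Q<\cosh(h/2)\,Q=\sum_{j=-s}^s\phi^j-\frac{\phi^s+\phi^{-s}}2<N.$$
Proposition 1 gives $\mathrm{Acc}_k>p$ for every proper $k$.

For general $D$, apply Lemma 4 with $O_0=S\cup T\cup\{x_1\}$. The difference $\mathrm{Acc}^0_j-p^0$ is zero for $j\in\{1,m_0\}$ and positive for $2\le j\le m_0-1$. The value $j=\min(k,m_0-1)$ lies in the latter range. It has positive probability because $k\le m-1$. □

## C Omitted Proofs of Section 4.2

*Proof of Theorem 2.* Let $N$ be the maximum in the statement. We have $\kappa<\phi^{-1/2}$ and $z_i\le\phi^{d_i-1/2}$. Moreover,
$$\eta\le h\coth\frac h2-1=h-1+\frac{2h}{e^h-1}<1+h<\frac1\phi.$$
Hence
$$\kappa Q+\eta<\frac1\phi\Big(1+\sum_iu_i\phi^{d_i}\Big)=\frac\alpha{\phi\,p_ap_b}\le N,$$
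and Proposition 1 applies. □

*Proof of Corollary 1.* By Cauchy–Schwarz, $\alpha\le\sum_{j=0}^{m-1}\phi^{2j}/Z_m^2$. As $p=\phi^{r-1}/Z_m$,
$$\frac\alpha p\le\frac{1+\phi^m}{(1+\phi)\phi^{r-1}}\longrightarrow\frac1{2\theta}.$$
Also $\phi(1-p)\to1$. The first claim follows from Theorem 2.

For identical agents, the numbers $u_i=\phi^{d_i}$ are uniformly bounded. Riemann sums give
$$h\sum_iu_i\to\frac1\theta,\qquad h\sum_iy_i(t)\to\frac{\ln(1+t/\theta)}t.$$
For fixed $j$, terms with repeated indices are negligible, so $h^je_j(y)-(h\sum_iy_i)^j/j!\to0$. We also have $\omega(t)\to(1+t)^{-2}$ and $\omega(t)\le\kappa(1+t)^{-2}$. For fixed $k>3$, dominated convergence in (4) yields
$$\frac{\mathrm{Acc}_k}p\to k\int_0^\infty\left(\frac{\ln(1+t/\theta)}{t/\theta}\right)^{k-1}\frac{dt}{(1+t)^2}\le\frac{2\theta k}{k-3}.$$
The last step uses $\ln(1+y)/y\le(1+y)^{-1/2}$. If $\theta<1/2$, the bound is below one for large $k$. □

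*Proof of Theorem 3.* Let $\varepsilon_j$ be the probability that two outcomes $j$ positions apart in the reference are inverted. It is known [Mallows, 1957; Boehmer et al., 2023] that
$$\varepsilon_j=\frac j{e^{jh}-1}-\frac{j+1}{e^{(j+1)h}-1}.\tag{7}$$
We also have
$$\frac{\phi^j}{1+\phi^j}\le\varepsilon_j\le\frac\phi{1+\phi},\tag{8}$$
with the first inequality strict for $j\ge2$. To see this, consider the step at which the first of the two outcomes is drawn. They are then $j'\in[1,j]$ positions apart among the remaining outcomes, and the lower one is drawn with conditional probability $\phi^{j'}/(1+\phi^{j'})$. If $j\ge2$, then $j'<j$ has positive probability.

Let $\rho_i=\mathbb P_b[x_1\mid\{x_1,i\}]$. Let $\rho_i^\circ$ be $\phi/(1+\phi)$ for $i\in S$ and $1/(1+\phi)$ otherwise. This is the probability that the curator ranks $x_1$ first, given $C=\{x_1,i\}$. By (2), $\mathrm{Acc}_2-p$ has the sign of $\sum_iu_i(\rho_i-\rho_i^\circ)$.

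*Sufficiency.* The case $c=0$ is Theorem 1. For $c=1\le\ell$, Lemmas 1 and 4 reduce the claim to the canonical form with $\ell=1$. Pair the outcomes with $u_i=\phi^{-j}$ and $u_i=\phi^j$. For $j\le s$, the pair contributes
$$\phi^{-j}(1-\varepsilon_{s+1-j})+\phi^j\varepsilon_{s+1-j}\ge\frac{\phi^{-j}+\phi^{j+1}}{1+\phi}$$
to $\sum_iu_i\rho_i$, by (8). For $j=s+1$, it contributes $\phi^{-j}\varepsilon_j+\phi^j(1-\varepsilon_j)>1$, again by (8). Thus
$$\sum_iu_i\rho_i>\frac1{1+\phi}\sum_{j=-s}^{s+1}\phi^j=\sum_iu_i\rho_i^\circ.$$

*Necessity.* Take the canonical form. If $c\ge2$, let $\phi\to0$. By (7), $\varepsilon_j=O(\phi^j)$, so each shared mistake contributes $O(1)$ and $\sum_iu_i\rho_i=O(\phi^{-s})$. In contrast, $\sum_iu_i\rho_i^\circ\ge\phi^{1-c-s}/2$, which is eventually larger.

If $c=1$ and $\ell=0$, let $h\to0$. Then $u_i=1+O(h)$, and (7) gives $\varepsilon_j=\frac12-\frac{(2j+1)h}{12}+O(h^2)$. The first-order contributions of $S'$ and $T'$ cancel, leaving
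$$\sum_iu_i(\rho_i-\rho_i^\circ)=-\frac{(2s+3)h}{12}+\frac h4+O(h^2)=-\frac{sh}6+O(h^2).$$
This is negative for small $h$. □

## D Omitted Proofs of Section 4.3

We use the notation of Appendix A.3. In the next lemma, all weights not mentioned are arbitrary.

**Lemma 5.** *Let $k$ be proper. Suppose $(u_i,w_i)=(A,B)$ and $(u_j,w_j)=(B,A)$, where $A\ge1\ge B$ and $2AB<A+B$. Then $f_i+f_j<(A+B)f_1$.*

*Proof.* The hypotheses imply $B<1$. We assume $A>1$ until the last step. Put $n=A+B$, $\delta=A-B$ and $V=1+n$.

*Step 1: conditioning.* Condition on the clocks outside $\{1,i,j\}$. Until the last step, all probabilities are conditional. Let $\tau_0\le\tau_1\le\tau_2$ be the $(k-2)$-th, $(k-1)$-th and $k$-th of these clocks. A zeroth clock is $0$, a missing clock is $\infty$, and expressions at $\infty$ are read as limits. Let $W_0\le W_1$ be the total decider weights of the first $k-2$ and first $k-1$ of these outcomes, with $W_1=W_0$ if $\tau_1=\infty$.

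For $l\in\{1,i,j\}$, let $\pi_l$ be the probability that $l$ is the only one of the three in $C$. Let $\chi_l$ be the probability that it is the only one outside $C$. Then
$$\pi_l=u_l\Big(e^{-V\tau_1}M_{u_l}(\tau_1)+\int_{\tau_1}^{\tau_2}e^{-V\tau}d\tau\Big),\qquad \chi_1\ge ABe^{-V\tau_1}M_A(\tau_1)M_B(\tau_1).\tag{9}$$
The lower bound is the probability that $i$ and $j$ ring before $\tau_1$ while $1$ does not.

Define
$$G_i(t)=\frac{\pi_ie^{-W_1t}+\chi_1e^{-(w_j+W_0)t}}{u_i},\qquad X_i=\frac{\chi_1/u_i-\chi_i}{u_i-1},\qquad Y_i=\frac{\pi_i/u_i-\pi_1}{u_i-1},$$
$$\Gamma_i=\frac{X_i}{1+w_j+W_0}+\frac{Y_i}{1+W_1},$$
and likewise with $i$ and $j$ exchanged. Apply Lemma 3 separately on the events that $j$ rings before and after $\tau_1$. This shows $X_i,Y_i\ge0$ and $\Gamma_i>0$. The same holds for $j$. By (9) and the convexity of $M_u$ in $u$, we have $Y_i\ge Y_j$.

Lists containing both $1$ and $i$ cancel in $f_i-w_if_1$. The remaining lists give
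$$f_i-w_if_1=w_i\int_0^\infty(u_ie^{-w_it}-e^{-t})G_i(t)\,dt+w_i(u_i-1)\Gamma_i.$$
Put $\bar G=(BG_i+AG_j)/n$, $\bar\Gamma=(B\Gamma_i+A\Gamma_j)/n$ and $\psi(t)=Ae^{-Bt}-Be^{-At}$. Adding the identities for $i$ and $j$,
$$f_i+f_j-nf_1=\int_0^\infty\big(ABe^{-Bt}+ABe^{-At}-ne^{-t}\big)\bar G\,dt+(2AB-n)\bar\Gamma-\frac{AB}nR,\tag{10}$$
where
$$R=\int_0^\infty\psi\,(G_j-G_i)\,dt+\delta(\Gamma_j-\Gamma_i).$$

The integral in (10) is nonpositive. Indeed, $\bar G$ is a nonnegative combination of functions $e^{-Wt}$ with $W\ge0$. For each such $W$, the map $z\mapsto z/(z+W)$ is concave and nondecreasing. As $2AB/n<1$, Jensen's inequality gives
$$\frac{AB}{B+W}+\frac{AB}{A+W}\le\frac n{1+W}.$$
The next two steps show that $R\ge0$.

*Step 2: reduction to a concavity statement.* We have
$$G_j-G_i=L_0\psi e^{-W_0t}-L_1\delta e^{-W_1t},\qquad L_0=\frac{\chi_1}{AB},\quad L_1=\frac{\pi_i/A-\pi_j/B}{\delta}.$$
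The function $1/M_u(\tau)+u/2=(u/2)\coth(u\tau/2)$ increases in $u$. Hence $M_A-M_B\le\delta M_AM_B/2$, and (9) gives $L_0\ge2L_1\ge0$.

Next, $\psi(t)\ge\delta e^{-t}$, and
$$\psi(t)^2-\delta\psi(2t)=AB(e^{-Bt}-e^{-At})^2\ge0.$$
Substituting $2t$ for $t$ shows that $\delta\int\psi e^{-W_1t}dt\le2\int\psi^2e^{-W_0t}dt$. Therefore
$$\int_0^\infty\psi\,(G_j-G_i)\,dt\ge(L_0-2L_1)\int_0^\infty\psi^2e^{-W_0t}dt\ge\frac{(L_0-2L_1)\delta^2}{2+W_0}.$$
Using $B\le1\le A$ and $2(1+W_1)\ge2+W_0$, we also get
$$\Gamma_j-\Gamma_i\ge\frac{X_j-X_i-2(Y_i-Y_j)}{2+W_0}.$$
Set $\Phi_l=2\pi_l-\chi_l$. For $l\in\{i,j\}$, the definitions give
$$\frac{\Phi_l-\Phi_1}{u_l-1}=X_l+2Y_l+\frac{\chi_1+2\pi_l}{u_l}.$$
Combining the last three displays,
$$\frac{2+W_0}\delta R\ge\frac{\Phi_j-\Phi_1}{B-1}-\frac{\Phi_i-\Phi_1}{A-1}.$$
It thus suffices to show that the three points $(u_l,\Phi_l)$ have a nonpositive second divided difference.

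*Step 3: concavity.* Up to a constant independent of $l$, we have $\Phi_l=\pi_l+\Pr[l\in C]$. Write $u=u_l$. Conditioning on the time at which $l$ rings gives
$$\Pr[l\in C]=1-e^{-u\tau_0}+u\int_{\tau_0}^{\tau_1}\Big(\sum_{l'\in\{1,i,j\}}e^{-(V-u_{l'})\tau}-e^{-(V-u)\tau}-e^{-V\tau}\Big)d\tau+u\int_{\tau_1}^{\tau_2}e^{-V\tau}d\tau.$$
Here the first integral requires that at most one of the other two clocks has rung, and the second requires that neither has.

Add $\pi_l$ from (9), and use
$$e^{-(V-u)\tau_1}=e^{-(V-u)\tau_0}-(V-u)\int_{\tau_0}^{\tau_1}e^{-(V-u)\tau}d\tau.$$
It follows that $\Phi_l$ differs by a common affine function of $u_l$ from $\Psi(u_l)$, where
$$\Psi(u)=e^{-(V-u)\tau_0}-e^{-u\tau_0}-V\int_{\tau_0}^{\tau_1}e^{-(V-u)\tau}d\tau.$$
By the Hermite–Genocchi formula, the second divided difference equals $\frac12\mathbb E\Psi''(\xi)$. Here $\xi=\theta_1+\theta_2A+\theta_3B$, with $(\theta_1,\theta_2,\theta_3)$ uniform on the simplex.

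The last term of $\Psi$, including its sign, is concave. For the first two terms, note that $V-\xi\ge\theta_2+\theta_3A+\theta_1B$, and that the right side has the same law as $\xi$. Hence $\mathbb Ee^{-(V-\xi)\tau_0}\le\mathbb Ee^{-\xi\tau_0}$. So $\mathbb E\Psi''(\xi)\le0$, and $R\ge0$.

*Step 4: removing the conditioning.* Taking expectations in (10) and using $\Gamma_i\ge0$,
$$f_i+f_j-nf_1\le(2AB-n)\frac An\,\mathbb E\Gamma_j<0.$$
Both sides of the first inequality are continuous in $A$, since they are finite sums of shortlist probabilities with continuous coefficients. At $A=1$, Lemma 3 still gives $\mathbb E\Gamma_j>0$. The conclusion therefore holds for $A=1$ as well. □

*Proof of Theorem 4.* Assume the canonical form and normalize $\lambda_{s+1}=1$. For $1\le l\le s$, the $l$-th members of $S$ and $T$ have weights $(A,B)$ and $(B,A)$, with $A=\lambda_l$ and $B=\lambda_{s+1+l}$. By (1),
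$$\frac1A+\frac1B\ge\frac1{\lambda_1}+\frac1{\lambda_{s+2}}>2,$$
so Lemma 5 applies to each such pair. Every $i\in D$ has $u_i=w_i\le1$, so Lemma 3 applies to it. Summing,
$$1-f_1<f_1\sum_{i\ne1}w_i=f_1\Big(\frac1p-1\Big).$$
Thus $\mathrm{Acc}_k=f_1>p$.

For the converse, take $m=2s+1$, with $s$ weights equal to $A$, one equal to $1$, and $s$ equal to $B$. Use the references $(S,x_1,T)$ and $(T,x_1,S)$, and put $n=A+B$.

Fix $k$ and let $s\to\infty$. Uniformly over ordered lists of $k$ distinct outcomes, the curator's ranking begins with a given list with probability $(1+o(1))(sn)^{-k}\prod u_i$. Also $p=(1+o(1))/(sn)$. Summing over the lists that contain $x_1$,
$$\frac{\mathrm{Acc}_k}p\longrightarrow\mathbb E\,\frac{k}{1+\zeta_1+\dots+\zeta_{k-1}}.$$
Here the $\zeta_l$ are independent, equal to $B$ with probability $A/n$ and to $A$ with probability $B/n$.

As $k\to\infty$, the law of large numbers and bounded convergence show that the right side tends to
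$$\frac n{2AB}=\frac12\Big(\frac1A+\frac1B\Big)<1.$$
Choosing first $k$ and then $s$ large enough gives $\mathrm{Acc}_k<p$. □
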